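\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\NDS}{\mathtt{NDS}}
\newcommand{\NDI}{\mathtt{NDI}}
\newcommand{\NSPACE}{\mathrm{NSPACE}}
\newcommand{\DSPACE}{\mathrm{DSPACE}}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\halt}{\mathit{halt}}
\newcommand{\idle}{\mathit{idle}}
\newcommand{\err}{\mathit{error}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\as}{\mathtt{s}}
\newcommand{\ar}{\mathtt{r}}
\newcommand{\loc}[1]{\mathsf{#1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Tight Space Bounds for Nondeducibility on Strategies\\ in Synchronous Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
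Cassez, van der Meyden and Zhang proved that nondeducibility on strategies is EXPSPACE-complete for finite synchronous machines. We determine the nondeterministic space complexity of this problem up to a constant factor: for machines with $n$ states it is $\Theta(2^n/\sqrt n)$, apart from the logarithmic space needed to address the input. The lower bound is unconditional and holds for binary actions and observations. When, in addition, the low agent has no choice of action and sees only the time of termination, the problem remains EXPSPACE-complete and its deterministic space complexity is $\Theta(2^n/\sqrt n)$. We also bound the length of the shortest witness to insecurity. In the worst case its binary logarithm is $\Theta(2^n/\sqrt n)$ for these timing channels, and is asymptotic to $2^n/\sqrt{8\pi n}$ when the sets of actions are unrestricted.
\end{abstract}

\section{Introduction}

A program with access to secrets may try to pass them to an outside observer by influencing a system that the two share. If there is a common clock, the program need not produce any data for this purpose: the moment at which the system terminates can already carry a message. \emph{Nondeducibility on Strategies} ($\NDS$), due to Wittbold and Johnson~\cite{WJ90}, is a definition of security directed at such Trojan Horses. It requires that a high security agent $H$, however it reacts to its observations, cannot rule out any possible view of a low security agent $L$.

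The verification problem for $\NDS$ was studied by Cassez, van der Meyden and Zhang~\cite{CMZ}, who showed that it is EXPSPACE-complete for finite synchronous machines. This leaves a wide gap in the resources that verification actually needs. For a machine with $n$ states, their algorithm searches a graph with $2^{2^n+n}$ vertices, and so runs in nondeterministic space $O(2^n)$. Hardness for EXPSPACE, by itself, gives a space lower bound only of the form $2^{n^\varepsilon}$ for some $\varepsilon>0$.

It also leaves open whether narrow channels are easier to analyse. In the reduction of~\cite{CMZ}, the sets of actions of both agents and the set of observations of $H$ grow with the instance, and the actions of $L$ spell out a winning strategy in a game. One might hope for a better algorithm when $L$ does nothing but wait for termination.

\paragraph{Our Contribution}
We close the gap for nondeterministic space, and show that narrow channels are already hard.
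\begin{itemize}
\item $\NDS$ can be verified for an $n$-state machine $M$ in nondeterministic space $O(2^n/\sqrt n+\log|M|)$. Every nondeterministic algorithm needs space $\Omega(2^n/\sqrt n)$, even when each agent has two actions and two observations. No complexity-theoretic assumption is involved.
\item Call $M$ a \emph{timing machine} if $H$ has two actions and two observations, while $L$ has one action and observes only whether $M$ has terminated. On timing machines $\NDS$ is EXPSPACE-complete, and its deterministic space complexity is $\Theta(2^n/\sqrt n)$. This yields the complexity class of $\NDS$ for all fixed bounds on the numbers of actions and observations.
\item The shortest possible view that $H$ can rule out has worst-case length $2^{(1+o(1))2^n/\sqrt{8\pi n}}$ over all insecure $n$-state machines, and $2^{\Theta(2^n/\sqrt n)}$ over insecure $n$-state timing machines.
\end{itemize}
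A lower bound of this precision requires a very economical reduction, since doubling the number of states would replace the bound by roughly its square root. Our reduction maps an input of length $\ell$ to a machine with $\ell+O(1)$ states. It makes the knowledge of $H$ pass through a constant fraction of a largest antichain of sets of states. This produces an exact delay of $\Omega(2^\ell/\sqrt\ell)$ steps, which takes the place of the tape of a Turing machine in a simulation adapted from Jan\v{c}ar, Osi\v{c}ka and Sawa~\cite{JOS}. The matching algorithm works on families of knowledge sets that are compressed by a method of Hansel~\cite{Hansel}.

\paragraph{Outline of the paper}
Section~\ref{sec:model} recalls the model and defines the restricted classes of machines. The space bounds are proved in Section~\ref{sec:space}, and applied to fixed alphabets in Section~\ref{sec:fixed}. Section~\ref{sec:length} concerns the length of witnesses. We compare with earlier results in Section~\ref{sec:related} and conclude in Section~\ref{sec:concl}.

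\section{Notation, Semantic Model and Definitions of Security}\label{sec:model}

\subsection{Notation}

We write $[m]$ for $\{1,\dots,m\}$ and $\epsilon$ for the empty word. Logarithms are to base 2. Let
\[
B(n)=\binom{n}{\lfloor n/2\rfloor}\sim 2^n\sqrt{\frac{2}{\pi n}}\,.
\]
This function is space constructible, and satisfies $B(n)\ge n$, $B(n+1)\le 2B(n)$ and $B(n+2)\ge 2B(n)$. The classes $\DSPACE(B)$ and $\NSPACE(B)$ allow space $O(B(\ell))$ on inputs of length $\ell$.

\subsection{Synchronous Machines and Agent Views}

The model is that of~\cite{CMZ}, with all sets finite.

\begin{definition}[Synchronous Machine]
A \emph{machine} $M$ has a set $S$ of states, an initial state $s_0$, nonempty sets $A_H$ and $A_L$ of actions, a transition relation ${\to}\subseteq S\times(A_H\times A_L)\times S$, and observation functions $\obs_H,\obs_L:S\to O$. It must be \emph{input-enabled}: each state has a successor under each joint action.
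\end{definition}

Machines are given by listing these components, and $|M|$ is the length of the list. A \emph{path} is a sequence of transitions
\[
t_0\xrightarrow{(a_1,b_1)}t_1\xrightarrow{(a_2,b_2)}\cdots\xrightarrow{(a_k,b_k)}t_k ,
\]
and it is a \emph{run} if $t_0=s_0$. Its \emph{$H$ view} is $a_1\obs_H(t_1)\cdots a_k\obs_H(t_k)$, and its \emph{$L$ view} is $b_1\obs_L(t_1)\cdots b_k\obs_L(t_k)$. Both have \emph{length} $k$. We leave out the initial observation because it is the same in all runs. An $L$ view is \emph{possible} if it is the view of a run.

\subsection{Nondeducibility}

A \emph{strategy} is a function $\pi:(A_HO)^*\to A_H$. A path is \emph{consistent} with $\pi$ if each of its $H$ actions is the value of $\pi$ on the preceding $H$ view. We say that $\pi$ \emph{excludes} an $L$ view if no run consistent with $\pi$ has that view.

\begin{definition}[Nondeducibility on Strategies]
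An \emph{attack} on $M$ is a possible $L$ view that some strategy excludes. The machine is \emph{secure}, written $M\in\NDS$, if it has no attack. Otherwise $\len(M)$ denotes the least length of an attack.
\end{definition}

By \cite[Proposition~1]{CMZ}, this is equivalent to asking that all strategies give the same set of $L$ views. If only strategies that play a fixed sequence of actions are allowed, one obtains the weaker property of \emph{Nondeducibility on Inputs} ($\NDI$)~\cite{Sutherland}. We use two facts from \cite[Section~3.1]{CMZ}: $\NDI$ is in PSPACE, and if an $n$-state machine violates $\NDI$, then a fixed sequence of actions excludes a possible view of length at most $n2^n$.

\subsection{Termination and Timing Machines}

\begin{definition}
A \emph{termination machine} is a machine with $|A_H|=2$, $|A_L|\le2$ and $O=\{0,1\}$, in which $L$ observes $1$ at exactly one state $\halt\ne s_0$, and every transition from $\halt$ returns to $\halt$. It is a \emph{timing machine} if $|A_L|=1$.
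\end{definition}

A shortest attack on a termination machine has no observation $1$ before its last step. Indeed, a run that has reached $\halt$ can be continued under any actions, and $L$ then observes only $1$.

The following way of specifying these machines is convenient. Take a transition system over the joint actions, not necessarily input-enabled, with an initial state, binary $H$ observations, and a set of states called \emph{exposed}. Its \emph{completion} has two more states, $\idle$ and $\halt$, which are not exposed and at which $H$ observes $0$. For every joint action, we add transitions to $\idle$ from all states other than $\halt$, and to $\halt$ from itself and from all exposed states.

\begin{example}
This is a timing version of the example of Wittbold and Johnson~\cite{WJ90}. Let $A_H=\{0,1\}$. Under either action, $s_0$ has successors $t_0$ and $t_1$, and $H$ observes $i$ at $t_i$. From $t_i$, the action $1-i$ leads to the only exposed state. In the completion, termination can occur only at time 3. Every fixed sequence of actions permits both termination and nontermination, so $\NDI$ holds. However, $H$ excludes termination by playing the bit that it has just observed.
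\end{example}

In a completion, call a set $K$ of states \emph{safe for} $y\in A_L^*$ if there is a strategy such that no consistent path that starts in $K$ and has $L$ actions $y$ ends in an exposed state.

\begin{lemma}\label{lem:completion}
A completion $M$ is insecure iff there is a word $y\in A_L^*$ such that $\{s_0\}$ is safe for $y$ and some run with $L$ actions $y$ ends in an exposed state. In this case $\len(M)=|y|+1$ for the shortest such $y$.
\end{lemma}

\begin{proof}
A view without the observation $1$ is produced under every strategy, by moving to $\idle$. So a shortest attack has actions $yb$, with $b\in A_L$, and its only observation $1$ is the last. The runs with this view are the runs with $L$ actions $y$ that end in an exposed state, extended by a transition to $\halt$. That transition is available under every joint action.
\end{proof}

\section{The Space Complexity of Nondeducibility on Strategies}\label{sec:space}

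This section is devoted to our main result. Throughout, $n$ is the number of states of the machine being verified.

\begin{theorem}\label{thm:space}\mbox{}
\begin{enumerate}
\item Both $\NDS$ and its complement can be recognised in nondeterministic space $O(B(n)+\log|M|)$. On timing machines, $\NDS$ can be decided in deterministic space $O(B(n))$.
\item For every language $\Lambda\in\NSPACE(B)$ there are a constant $c$ and a logspace computable map $x\mapsto M_x$ such that $M_x$ is a termination machine with $|x|+c$ states, and $x\in\Lambda$ iff $M_x\notin\NDS$. If $\Lambda\in\DSPACE(B)$, the $M_x$ can be taken to be timing machines.
\item Every nondeterministic algorithm recognising $\NDS$ on termination machines, and every deterministic algorithm deciding $\NDS$ on timing machines, uses space $\Omega(B(n))$ in the worst case.
\end{enumerate}
\end{theorem}

\subsection{Easiness}

We search for an attack from its last step backwards. For $w\in(A_LO)^*$, let $U(w)$ be the set of states from which some path has $L$ view $w$. Let $W(w)$ be the family of sets $K\subseteq S$ for which there is a strategy such that no consistent path starting in $K$ has $L$ view $w$. Then
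\begin{equation}\label{eq:attack}
w\text{ is an attack}\quad\text{iff}\quad s_0\in U(w)\text{ and }\{s_0\}\in W(w).
\end{equation}
The family $W(w)$ is \emph{downward closed}, that is, closed under taking subsets.

As in~\cite{CMZ}, let $\delta_{a,o',b,o}(K)$ be the set of $(a,b)$-successors of states in $K$ at which $H$ observes $o'$ and $L$ observes $o$. We have $W(\epsilon)=\{\varnothing\}$. A strategy consists of a first action and, for each observation that $H$ may then make, an independently chosen strategy for the remaining steps. Hence
\begin{equation}\label{eq:W}
K\in W(b\,o\,w)\quad\text{iff}\quad \exists a\in A_H\ \forall o'\in O:\ \delta_{a,o',b,o}(K)\in W(w).
\end{equation}
Similarly, $U(\epsilon)=S$, and $U(b\,o\,w)$ consists of the states that have, for some $a$, an $(a,b)$-successor in $U(w)$ at which $L$ observes $o$.

A table of $W(w)$ takes $2^n$ bits, and a list of its maximal elements may take $nB(n)$ bits. Hansel~\cite{Hansel} showed that there are at most $3^{B(n)}$ downward closed families. We repeat his argument in order to check that the resulting code can be used without being expanded.

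\begin{lemma}\label{lem:code}
Each downward closed family $W$ of subsets of $[n]$ has a code in $\{0,1,2\}^{B(n)}$ with the following properties. Given the code, membership in $W$ can be decided in additional space $O(n^2)$. Given a membership test for $W$, the code can be written in additional space $O(n)$.
\end{lemma}

\begin{proof}
We use the partition into chains by bracket matching~\cite{GK}. Regard a set as a word in $\{0,1\}^n$, and match each $0$, as an opening bracket, with a $1$, as a closing bracket, where possible. The positions left unmatched are \emph{free}. If there are $r$ of them, they read $1^i0^{r-i}$ for some $i$. Varying $i$ does not change the matching, and gives a chain $x_0\subset\dots\subset x_r$. These chains partition the subsets of $[n]$. The sizes in a chain range from $(n-r)/2$ to $(n+r)/2$, so each chain has exactly one member of size $\lfloor n/2\rfloor$. We order the $B(n)$ chains by the lexicographic order of these members.

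For $0<i<r$, let $x_i'$ be obtained by writing $1^{i-1}010^{r-i-1}$ on the free positions of the chain. Then $x_{i-1}\subset x_i'\subset x_{i+1}$, and $x_i'$ has only $r-2$ free positions. Let $\theta$ be the number of the $x_i$ in $W$, so that $x_i\in W$ iff $i<\theta$. Let $\eta$ be the number of the $x_i'$ in $W$. By downward closure, $x_i'\in W$ if $i\le\theta-2$, and $x_i'\notin W$ if $i>\theta$. Thus $\theta-\eta\in\{0,1,2\}$. The code lists this digit for each chain, and can be written by enumerating the chains and counting.

To test a set, find its chain and its index $i$. Compute $\eta$ by testing $x_1',\dots,x_{r-1}'$ recursively, add the stored digit to obtain $\theta$, and check that $i<\theta$. The recursion has depth at most $n/2+1$ and needs $O(n)$ bits at each level.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:space}(1)]
Start with $w=\epsilon$, and store only $U(w)$ and the code of $W(w)$. Repeatedly guess $b$ and $o$ and replace $w$ by $b\,o\,w$, accepting when~\eqref{eq:attack} shows that $w$ is an attack. By~\eqref{eq:W} and Lemma~\ref{lem:code}, the old code gives a membership test for the new family in space $O(n^2+\log|M|)$, and the new code can then be written in a second buffer. This recognises the insecure machines in space $O(B(n)+\log|M|)$. The same bound holds for the secure machines, since nondeterministic space that is at least logarithmic is closed under complement~\cite{Imm,Sze}.

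In a timing machine, a shortest attack has observations $0^t$ or $0^t1$ for some $t$. It is therefore enough to start from the empty view and from the view with the single observation $1$, and in each case to prefix the observation $0$ repeatedly. There are at most $2^n3^{B(n)}$ pairs $(U,W)$, so we may stop after that many iterations. This procedure is deterministic and uses space $O(B(n))$.
\end{proof}

\subsection{Hardness}

The reduction passes through a model of programs with one register. We first show that a register of $m$ bits costs exactly $m$ states. We then write a program of constant size that waits for an exactly determined number $N\ge B(m-2)$ of steps, and use this delay to simulate a Turing machine.

\subsubsection{Register programs}

The contents of a register of \emph{width} $m$ are a set $Z\subseteq[m]$. They can be shifted to the left or to the right:
\[
\sh_0(Z)=\{i-1\mid i\in Z,\ i>1\},\qquad \sh_1(Z)=\{i+1\mid i\in Z,\ i<m\}.
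\]

\begin{definition}[Register Program]
A \emph{register program} $G$ of width $m$, over an alphabet $\Sigma$ with one or two letters, has a finite set $Q$ of locations, a set $F\subseteq Q$ of final locations, an initial location $q_{\rm in}\notin F$, and instructions numbered $1,\dots,I$. Instruction $j$ has a \emph{source} $p_j\in Q$, a \emph{target} $q_j\in Q$, a \emph{guard} $\Sigma_j\subseteq\Sigma$, a \emph{test} $X_j\subseteq[m]$, a \emph{direction} $d_j\in\{0,1\}$, a \emph{load} $Y_j\subseteq[m]$, and possibly one \emph{call} $e_j\in Q$.

Instruction $j$ is \emph{enabled} at a configuration $(q,Z)$ on the letter $b$ if $q=p_j$, $b\in\Sigma_j$ and $Z\cap X_j=\varnothing$. It leads to $(q_j,\sh_{d_j}(Z)\cup Y_j)$.

A configuration $(q,Z)$ \emph{accepts} $\epsilon$ iff $q\in F$. It accepts $bu$ iff some instruction $j$ enabled on $b$ leads to a configuration that accepts $u$ and, if $j$ has a call, $(e_j,\varnothing)$ also accepts $u$. The program accepts the words that $(q_{\rm in},\varnothing)$ accepts.
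\end{definition}

A test can confirm that a bit is absent, but not that it is present. This reflects the fact that a smaller knowledge set is never worse for $H$. By default, an instruction has guard $\Sigma$, direction $0$, empty test and load, and no call. It is \emph{plain} if it has all these default values.

\subsubsection{States, observations and transitions of $M(G)$}

We define a termination machine $M(G)$ with $A_L=\Sigma$ and $A_H=\{\as,\ar\}$, for \emph{shift} and \emph{reverse}. To execute instruction $j$, agent $H$ plays the word
\[
\kappa_j=\ar^{d_j}\;\as\;\ar^{2j-1}\;\as\;\ar^{4I-2j+1}\;\as\;\ar^{2I+2-d_j}.
\]
These words are distinct and all have length $P=6I+5$. They are chosen so that the states representing the register do not have to remember a position within the word. The machine $M(G)$ is the completion of the following system, in which a transition ignores the action of $L$ unless stated otherwise.

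\paragraph{Cells}
Each $i\in[m]$ is a state. Under $\ar$ it moves to $m+1-i$. Under $\as$ it moves to $i-1$, provided $i>1$.

\paragraph{Probes and the error state}
The state $\err$ has a loop under both actions. There is a state $(j,k)$ for each $j\in[I]$ and $0\le k\le 2j-1$. Under $\ar$ it moves to $(j,k+1)$, provided $k<2j-1$. Under $\as$, the state $(j,2j-1)$ moves to $\err$. Probes are started by cells: under $\as$, cell $i$ has an additional transition to $(j,0)$ if $d_j=0$ and $i\in X_j$, or if $d_j=1$ and $m+1-i\in X_j$.

\paragraph{Control states and call states}
For each $q\in Q$ there is a call state $\widehat q$, and a control state $[q,v]$ for every $v\in A_H^*$ with $|v|<P$. The transitions from $[q,v]$ under $(a,b)$ are as follows.
\begin{itemize}
\item If $|va|<P$, the successor is $[q,va]$.
\item If $va=\kappa_j$ with $p_j=q$ and $b\in\Sigma_j$, the successors are $[q_j,\epsilon]$, all cells in $Y_j$, and $\widehat{e_j}$ if instruction $j$ has a call.
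\item Otherwise the successor is $\err$.
\end{itemize}
The state $\widehat q$ has the same outgoing transitions as $[q,\epsilon]$.

\medskip
The initial state is $[q_{\rm in},\epsilon]$. Agent $H$ observes $1$ at the call states and $0$ elsewhere. The exposed states are $\err$ and all control and call states, except for $[q,\epsilon]$ and $\widehat q$ with $q\in F$. The number of states of $M(G)$ is $m$ plus a number that depends only on $|Q|$ and $I$. If $|\Sigma|=1$, then $M(G)$ is a timing machine.

\subsubsection{Correctness of the construction}

\begin{lemma}\label{lem:compile}
$M(G)\notin\NDS$ iff $G$ accepts some word. If $u$ is a shortest accepted word, then $\len(M(G))=P|u|+1$.
\end{lemma}

\begin{proof}
No exposed state can be reached from $\idle$ or $\halt$, so we omit these two states from all sets. Write $\langle q,Z\rangle$ for the set of states $\{[q,\epsilon]\}\cup Z$. The sets $\{\widehat q\}$ and $\langle q,\varnothing\rangle$ are safe for the same words, and a set containing $\err$ is safe for none. We prove by induction on $|y|$ that
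\begin{equation}\label{eq:safe}
\langle q,Z\rangle\text{ is safe for }y\quad\text{iff}\quad P\text{ divides }|y|\text{ and }(q,Z)\text{ accepts }y_Py_{2P}\cdots y_{|y|}.
\end{equation}
For $y=\epsilon$, both sides say that $q\in F$. For $0<|y|<P$, both are false, because an exposed control state is reached whatever $H$ does.

Let $|y|\ge P$, and let $y'$ be $y$ without its first $P$ letters. On all paths from $\langle q,Z\rangle$, the first $P-1$ observations of $H$ are $0$. A strategy therefore plays the same word $v\in A_H^P$ on all these paths. So $\langle q,Z\rangle$ is safe for $y$ iff, for some $v$, the states reached after $P$ steps with $H$ observation $0$ form a set safe for $y'$, and so do those reached with $H$ observation $1$. The state $\err$ is reached unless $v=\kappa_j$ with $p_j=q$ and $y_P\in\Sigma_j$. Consider such a word $\kappa_j$.

On the cells, $\as$ acts as $\sh_0$, the word $\ar\ar$ as the identity, and $\ar\as\ar$ as $\sh_1$. The part of $\kappa_j$ from its first $\as$ to its last thus acts as $\sh_0\circ\sh_1\circ\sh_0=\sh_0$. The numbers of reversals before and after this part both have the parity of $d_j$. Hence $\kappa_j$ maps $Z$ to $\sh_{d_j}(Z)$.

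A probe started at $(j',0)$ reaches $\err$ exactly when the next actions are $\ar^{2j'-1}\as$. Otherwise it disappears at the next $\as$ or after $2j'\le2I$ reversals, whichever comes first. The second and third $\as$ in $\kappa_j$ are each followed by at least $2I+1$ reversals, so the probes they start disappear within $\kappa_j$. The first $\as$ is followed by $\ar^{2j-1}\as$, so the probes it starts disappear unless $j'=j$. It is preceded by $d_j$ reversals, and so it starts $(j,0)$ iff $Z\cap X_j\ne\varnothing$.

Consequently $\err$ is avoided iff $j$ is enabled at $(q,Z)$ on $y_P$. In that case the states reached with observation $0$ form the set $\langle q_j,\sh_{d_j}(Z)\cup Y_j\rangle$. Those reached with observation $1$ form $\{\widehat{e_j}\}$, or the empty set if there is no call. The induction hypothesis now gives~\eqref{eq:safe}.

Accepted words are nonempty, since $q_{\rm in}\notin F$. For every $y$ of length at least $P$, some run with $L$ actions $y$ ends in $\err$, because $H$ may begin with $\ar^P$. The result follows from~\eqref{eq:safe} and Lemma~\ref{lem:completion}.
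\end{proof}

\subsubsection{A long and exact delay}

The next lemma has to overcome two restrictions. The program cannot store an index into the register, as that would need a growing number of locations. Nor can it check a claim that a bit is present. We deal with the first restriction by using only local moves, and with the second by conserving the number of bits.

\begin{lemma}\label{lem:delay}
For $m\ge4$ there is a program fragment of width $m$, the \emph{delay}, with the following properties.
\begin{enumerate}
\item It has default guards, no calls, an entry location without incoming instructions, and an exit location without outgoing instructions. Only its tests and loads depend on $m$, and they can be listed in space $O(\log m)$.
\item Exactly one sequence of enabled instructions leads from the entry, with empty register, to the exit. Its length $N$ is at least $B(m-2)$.
\item The first instruction and the last three instructions of this sequence are distinct, and each occurs in it only once.
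\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=\lfloor(m-2)/2\rfloor$. Consider a ring of $m+1$ squares, each holding a token ($1$) or empty ($0$). The ring reads $0\,1\,w$, where initially $w=1^k0^{m-1-k}$. Call the square just before $w$ \emph{home}. A walker, who can carry one token, starts at home and repeats the following round.
\begin{enumerate}
\item[(a)] Inspect the square two places to the left, which is the last square of $w$, and return home. Stop if that square held a token.
\item[(b)] Walk right to the next token.
\item[(c)] While the square immediately to the right holds a token, do the following. Lift the token from the current square, walk left to the next token, drop the carried token just to the right of it, and walk right to the next token.
\item[(d)] Move the token on the current square one place to the right. Walk left to the next token, continue left to the next empty square, and take one step right.
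\end{enumerate}
If $w$ ends in $0$, write it as $0^i1^j0v$ with $j\ge1$. After $e$ iterations of (c) the word is $1^e0^i1^{j-e}0v$, and the walker is on the first of the $j-e$ remaining tokens. The round therefore ends at home, with the word $1^{j-1}0^{i+1}1v$. Reading words as binary numbers with the least significant digit first, this is the next larger number with $k$ ones. So the walker goes through all $B(m-2)$ words with $k$ ones that end in $0$, and then stops at home with $w=1^{k-1}0^{m-1-k}1$.

The walker is a deterministic finite control, independent of $m$, that at each step rewrites the current square and moves to a neighbour. Its state records whether it carries a token, and it carries none in its start and stop states. We give it no transition that lifts from an empty square or drops on an occupied one. Thus on any ring, each of its steps preserves the total number of tokens, counting the one carried.

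The fragment has a location $(\omega,z)$ for each state $\omega$ of the walker and each content $z\in\{0,1\}$ of the current square. The register contains $i$ iff the square $i$ places to the right of the walker holds a token. Suppose that in $(\omega,z)$ the walker writes $z'$, enters $\omega'$ and moves right. For each \emph{guess} $z''\in\{0,1\}$, we include an instruction from $(\omega,z)$ to $(\omega',z'')$ with direction $0$. It has load $\{m\}$ if $z'=1$, and test $\{1\}$ if $z''=0$. For a move to the left we use direction $1$ and exchange $1$ and $m$ in the load and the test.

The only instruction from the entry loads $[k]$ and leads to $(\omega_{\rm start},1)$. The only instruction from $(\omega_{\rm stop},1)$ has as its test the complement of $[k-1]\cup\{m-1\}$. It is followed by two plain instructions, through new locations, to the exit.

If every guess is the true content of the square entered, the fragment follows the walker, passes the last test and reaches the exit. The only false guess that is enabled is the guess $1$ for an empty square, and its effect is to create a token there. Nothing destroys a token. There are $k+1$ tokens at the start, and the last test can be passed only with at most $k+1$. Hence a sequence that reaches the exit contains no false guess. This proves uniqueness, and the remaining assertions follow from the construction.
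\end{proof}

\subsubsection{Encoding a Turing machine}

Let $\Lambda\in\NSPACE(B)$. It is accepted by a one-tape Turing machine $T$ with the following properties. The choices at each step are indexed by an alphabet $\Sigma$ with two letters, or with one letter if $\Lambda\in\DSPACE(B)$. The head starts on a blank square just before the input and never moves to the left of it. The first step does not depend on the choice, and halting configurations repeat forever. For some constant $C$, an input $x$ of length $\ell$ and all computations on it fit in $C\cdot B(\ell)$ squares.

Choose a constant $c_0\ge4$ such that $B(\ell+c_0-2)\ge C\cdot B(\ell)+3$ for all $\ell$. Let $m=\ell+c_0$, and let $N$ be as in Lemma~\ref{lem:delay}. We write each configuration of $T$ as a row of $N-1$ symbols, with the starting square in second place. The first and last squares of a row are never visited. The symbols come from a fixed alphabet $\Gamma$, which consists of the tape symbols and, for the scanned square, the triples (state, tape symbol, choice for the next step).

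Let $\gamma_1\gamma_2\cdots$ consist of one blank $\Box$ followed by the successive rows of a computation. Then $\gamma_1\cdots\gamma_N$ is a prefix of the infinite word
\[
\xi=\Box\,\Box\,\gamma_{\rm in}\,x\,\Box\,\Box\,\Box\cdots,
\]
where $\gamma_{\rm in}$ is a fixed initial triple. There is a function $f:\Gamma^3\times\Sigma\to\Gamma$, depending only on $T$, such that
\begin{equation}\label{eq:table}
\gamma_i=f(\gamma_{i-N},\gamma_{i-N+1},\gamma_{i-N+2},\sigma_i)\qquad(i>N).
\end{equation}
Here $\gamma_{i-N+1}$ is the same square in the preceding row, and $\sigma_i\in\Sigma$ is used only as the choice stored in $\gamma_i$ when this symbol is a triple. At the ends of a row one argument comes from a neighbouring row. This is harmless, because it is never a triple. Every sequence $(\sigma_i)$ defines a computation by~\eqref{eq:table}, and every computation arises in this way. So $x\in\Lambda$ iff, for some sequence $(\sigma_i)$, some $\gamma_i$ contains the accepting state.

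We now build a program $G_x$. As in~\cite{JOS}, the amount of time remaining serves as an index into the computation. Fix any sequence $b_1,b_2,\dots$ in $\Sigma$, and put $\sigma_i=b_{i+N+2}$. Say that a location $q$ \emph{holds at} $t\ge0$ if $(q,\varnothing)$ accepts $b_tb_{t-1}\cdots b_1$. Starting at $t$, a call made by the $d$-th instruction requires the called location to hold at $t-d$. In what follows, each copy of the delay has its own internal locations, and its exit is identified with $\loc{done}$ unless stated otherwise.

\paragraph{Locations $\loc{done}$ and $\loc{zero}$}
These are the only final locations. There is a plain loop at $\loc{done}$, so $(\loc{done},Z)$ accepts every word. No instruction leaves $\loc{zero}$, so it holds only at $0$.

\paragraph{Location $\loc{base}$}
This is the entry of a copy of the delay whose last instruction calls $\loc{zero}$. It holds at $t$ iff $t=N$.

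\paragraph{Location $\loc{first}$}
A plain instruction leads from $\loc{first}$ to the entry of the first of two copies of the delay. For each instruction of the delay we add a variant that calls $\loc{base}$, with its source in the first copy and its target in the second. Only the exit of the second copy is identified with $\loc{done}$. To reach $\loc{done}$, the program must execute the whole delay and call $\loc{base}$ at exactly one step $d\in[N]$ of its choice. The call succeeds iff $t-1-d=N$. Hence $\loc{first}$ holds at $t$ iff $t-N-1\in[N]$.

\paragraph{Locations $\loc{in}_\gamma$ for $\gamma\in\Gamma$}
Let $D_\gamma=\{d\ge1\mid\xi_d=\gamma\}$. Note that $\xi_d=\Box$ for $d>m$. An instruction from $\loc{in}_\gamma$ to a new location loads $[m]\setminus D_\gamma$. At that location there is a loop, with load $\{m\}$ if $\gamma\ne\Box$ and empty load if $\gamma=\Box$. There is also an instruction to $\loc{done}$ that has test $\{1\}$ and calls $\loc{base}$. After $d-1$ iterations of the loop, this instruction is enabled iff $d\in D_\gamma$, and it is the $(d+1)$-th instruction executed. Hence $\loc{in}_\gamma$ holds at $t$ iff $t-N-1\in D_\gamma$.

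\paragraph{Locations $\loc{sym}_\gamma$ for $\gamma\in\Gamma$}
There are two kinds of alternative at $\loc{sym}_\gamma$.
\begin{enumerate}
\item[(A)] An instruction leads to $\loc{in}_\gamma$ and calls $\loc{first}$.
\item[(B)] For each tuple with $f(\alpha,\alpha',\alpha'',\sigma)=\gamma$, the location $\loc{sym}_\gamma$ is the entry of a copy of the delay. The first instruction of this copy has guard $\{\sigma\}$. Its last three instructions call $\loc{sym}_{\alpha''}$, $\loc{sym}_{\alpha'}$ and $\loc{sym}_{\alpha}$, in this order.
\end{enumerate}

\paragraph{Initial location}
There is a plain instruction from $q_{\rm in}$ to $\loc{sym}_\gamma$ for each triple $\gamma$ that contains the accepting state.

\begin{lemma}\label{lem:table}
Let $t\ge0$ and $i=t-N-2$. Then $\loc{sym}_\gamma$ holds at $t$ iff $i\ge1$ and $\gamma_i=\gamma$.
\end{lemma}

\begin{proof}
We use induction on $t$. Alternative (A) succeeds iff $\loc{first}$ and $\loc{in}_\gamma$ both hold at $t-1$, that is, iff $1\le i\le N$ and $\gamma_i=\gamma$.

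By Lemma~\ref{lem:delay}, alternative (B) succeeds for a given tuple iff $t\ge N$, $b_t=\sigma$, and the locations $\loc{sym}_\alpha$, $\loc{sym}_{\alpha'}$, $\loc{sym}_{\alpha''}$ hold at $t-N$, $t-N+1$, $t-N+2$, respectively. These times are smaller than $t$, as $N\ge4$. By induction, the condition says that $i>N$ and that the tuple is $(\gamma_{i-N},\gamma_{i-N+1},\gamma_{i-N+2},\sigma_i)$. By~\eqref{eq:table}, some alternative of kind (B) therefore succeeds iff $i>N$ and $\gamma_i=\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:space}(2)]
The sequence $(b_t)$ was arbitrary, so Lemma~\ref{lem:table} shows that $G_x$ accepts some word iff $x\in\Lambda$. Put $M_x=M(G_x)$ and apply Lemma~\ref{lem:compile}. The numbers of locations and instructions of $G_x$ depend only on $T$, so $M_x$ has $|x|+c$ states for a constant $c$. The input affects only the width, the tests and the loads. These, and hence the transitions of $M_x$, can be listed in logarithmic space. The number $N$ does not have to be computed.
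\end{proof}

For later use, note that the accepting state cannot occur in $\gamma_i$ unless $T$ accepts within $i$ steps. Lemmas~\ref{lem:compile} and~\ref{lem:table} therefore also give, for $x\in\Lambda$,
\begin{equation}\label{eq:time}
\len(M_x)\ \ge\ \text{the least number of steps in which $T$ accepts $x$}.
\end{equation}

\subsubsection{The unconditional lower bound}

It remains to apply the diagonal argument of the space hierarchy theorem~\cite{SHL}. We include it to show that the bound holds for all large $n$.

\begin{proof}[Proof of Theorem~\ref{thm:space}(3)]
Fix a standard prefix-free binary encoding $\langle R\rangle$ of nondeterministic Turing machines $R$ with a read-only input and one work tape over $\{0,1,\Box\}$. Let $\Lambda$ consist of the words $x=\langle R\rangle0^j$ such that $R$ has an accepting computation on $x$ using at most $B(|x|)$ work squares. Direct simulation shows that $\Lambda\in\NSPACE(B)$. Take $c$ and $M_x$ from part~(2).

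Suppose that an algorithm recognises $\NDS$ on termination machines, and accepts every secure one with $n$ states within space $s(n)$. Let $R$ write down $M_x$ and run this algorithm. Then $R$ accepts exactly the words outside $\Lambda$. For some constant $C'$, it accepts each such word of length $\ell\ge1$ within $C'(s(\ell+c)+\ell^3)$ work squares.

Let $x=\langle R\rangle0^j$. If $x$ were in $\Lambda$, then $R$ would accept it, which is impossible. Thus $x\notin\Lambda$, so $R$ accepts $x$, but not within $B(|x|)$ squares. It follows that $C'(s(\ell+c)+\ell^3)>B(\ell)$ for all $\ell\ge|\langle R\rangle|$. Since $B(n-c)\ge2^{-c}B(n)$, we obtain $s(n)=\Omega(B(n))$.

For timing machines, restrict the encoding to deterministic $R$. Then $\Lambda\in\DSPACE(B)$, using a step counter to detect loops, and the same argument applies.
\end{proof}

\section{Fixed Sets of Actions and Observations}\label{sec:fixed}

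Timing machines have the smallest alphabets for which the problem can be this hard, as the following classification shows.

\begin{theorem}\label{thm:fixed}
Fix positive upper bounds on the numbers of actions and of observations of each agent, and consider the machines that respect them.
\begin{enumerate}
\item If $H$ is limited to one action, or $L$ to one observation, all these machines are secure.
\item Otherwise, if $H$ is limited to one observation, $\NDS$ is PSPACE-complete.
\item In all remaining cases $\NDS$ is EXPSPACE-complete, already on timing machines.
\end{enumerate}
Completeness is with respect to logspace reductions.
\end{theorem}

\begin{proof}
(1) With one $H$ action there is only one strategy. With one $L$ observation, a view is determined by its actions, and by input-enabledness no strategy excludes it.

(2) With one $H$ observation, every strategy plays a fixed sequence of actions. So $\NDS$ coincides with $\NDI$, which is in PSPACE. For hardness we use the PSPACE-complete problem of deciding whether a nondeterministic automaton accepts all of $\{0,1\}^*$~\cite{SM73}. Given an automaton with language $E$, form one with a single initial state for
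\[
E'=\{\epsilon\}\cup0\{0,1\}^*\cup1E .
\]
Regard its letters as $H$ actions and its accepting states as exposed, give $L$ one action, and let $H$ always observe $0$. The language $E'$ has words of every length. By Lemma~\ref{lem:completion}, the completion is therefore insecure iff some word is missing from $E'$, that is, iff $E\ne\{0,1\}^*$.

(3) Membership in EXPSPACE is proved in~\cite{CMZ}. Consider a language decidable in space $2^{p(\ell)}$, with $p$ a polynomial and $p(\ell)\ge\ell$. Padding its words to length $2p(\ell)$ reduces it to a language in $\DSPACE(B)$, since $B(2k)\ge2^k$. Now apply Theorem~\ref{thm:space}(2).
\end{proof}

\section{The Length of Attacks}\label{sec:length}

We turn to the time for which $L$ may have to watch an insecure machine before $H$ can exclude a view. Let $\lambda(n)$ be the largest value of $\len(M)$ over insecure machines with $n$ states and arbitrary finite sets of actions and observations. Let $\lambda_{\rm tim}(n)$ be the largest value over insecure timing machines with $n$ states.

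\begin{theorem}\label{thm:length}
As $n\to\infty$,
\[
\log\lambda(n)\sim B(n-2)\sim\frac{2^n}{\sqrt{8\pi n}}
\qquad\text{and}\qquad
\log\lambda_{\rm tim}(n)=\Theta\Bigl(\frac{2^n}{\sqrt n}\Bigr).
\]
\end{theorem}

\subsection{Upper Bound}

Let $\psi(k)$ be the number of downward closed families of subsets of $[k]$. Kleitman~\cite{Kleitman} proved that $\log\psi(k)\sim B(k)$.

\begin{lemma}\label{lem:upper}
$\log\lambda(n)\le(1+o(1))B(n-2)$.
\end{lemma}

\begin{proof}
Let $M$ be insecure. Partition its states into \emph{classes} according to the pair of observations $(\obs_H,\obs_L)$, and let $n_1\ge n_2\ge\cdots$ be their sizes.

Suppose first that $n_1\le n-2$. Let $W^\circ(w)$ consist of the members of $W(w)$ that are contained in a single class. The set $\{s_0\}$ and all sets $\delta_{a,o',b,o}(K)$ are contained in a single class. So, by~\eqref{eq:attack} and~\eqref{eq:W}, the pair $(U(w),W^\circ(w))$ determines whether $w$ is an attack, and together with $b$ and $o$ it determines the pair for $b\,o\,w$. The suffixes of a shortest attack must then have distinct pairs, as otherwise the segment between two of them could be removed. Hence $\len(M)<2^n\prod_i\psi(n_i)$. Since $n_i\le n/2$ for $i\ge2$,
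\[
\log\len(M)\le n+\log\psi(n-2)+n2^{n/2}=(1+o(1))B(n-2).
\]

Suppose now that $n_1\ge n-1$. As $M$ is insecure, $\obs_L$ is not constant. So there are exactly two classes, and the observation of $L$ determines that of $H$. Let $\pi$ exclude a possible view $w$. By induction on length, all runs consistent with $\pi$ whose $L$ view is a given prefix of $w$ have the same $H$ view. Thus $w$ is excluded by a fixed sequence of actions. Hence $M\notin\NDI$ and $\len(M)\le n2^n$.
\end{proof}

\subsection{Lower Bound}

With unrestricted actions, we can force an attack to enumerate almost as many families of knowledge sets as the upper bound allows, on a logarithmic scale. Intuitively, $L$ has to name the current family, and $H$ has to name its own set in that family.

\begin{lemma}\label{lem:lower}
Let $n\ge4$, $g=B(n-2)$ and $h=\lfloor g/2\rfloor$. Then $\lambda(n)>\binom{g}{h+1}$.
\end{lemma}

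\begin{proof}
Take the states $S=\{s_0,\rho\}\cup V$, with $|V|=n-2$. Agent $L$ observes $1$ at $s_0$, agent $H$ observes $1$ at $\rho$, and all other observations are $0$. Let $\mathcal E=\{E_1,\dots,E_g\}$ be the family of subsets of $V$ of size $\lfloor(n-2)/2\rfloor$. Define
\[
\K_0=\{\{s_0\}\},\qquad \K_j=\{\{\rho\},E_1,\dots,E_{j-1},E_{h+j}\}\quad(1\le j\le h).
\]
Let $\K_{h+1},\dots,\K_J$ list the subfamilies of $\mathcal E$ with $h+1$ members, and put $\K_{J+1}=\varnothing$. None of $\K_0,\dots,\K_J$ is contained in another. Let $A_L=\{0,\dots,J\}$ and $A_H=\mathcal E\cup\{\{s_0\},\{\rho\}\}$. The sets in $A_H$ are pairwise incomparable, and none contains $V$.

For $j<J$, the families $\K_j$ and $\K_{j+1}\cap\mathcal E$ have the same size. Fix a bijection between them. For $K\in\K_j$, let $\varphi_j(K)$ be the image of $K$, with $\rho$ added if $j<h$. Let $\varphi_J(K)=\varnothing$. Under the joint action $(K,j)$, a state $s$ has the successors
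\[
\{s_0\}\cup\varphi_j(K)\quad\text{if }s\in K\in\K_j,\qquad\qquad \{s_0\}\cup V\quad\text{otherwise}.
\]

Fix a strategy and a sequence $j_0,j_1,\dots$ of $L$ actions. Consider the consistent runs of length $t$ with these actions that do not return to $s_0$. Group them by their $H$ view, and let $\F_t$ be the family of the sets of final states of the groups. Then $\F_0=\K_0$. If $V\in\F_t$ then $V\in\F_{t+1}$, since no action contains $V$.

Suppose that $t\le J$, $\F_t=\K_t$ and $V\notin\F_{t+1}$. At each view with set $K'$, the action $K$ must satisfy $K'\subseteq K\in\K_{j_t}$, and so $K=K'$. It follows that $\K_t\subseteq\K_{j_t}$, so $j_t=t$, and then $\F_{t+1}=\K_{t+1}$. By induction, for every $t\le J$, either $V\in\F_t$ or $\F_t=\K_t$. In particular $\F_t$ is nonempty.

Thus, for every strategy and all $L$ actions, a run can stay away from $s_0$ for $J$ steps. It can also return to $s_0$ at any step, after which the same statement applies to the rest of the strategy. So no possible view of length at most $J$ is excluded.

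Finally, consider the view with actions $0,1,\dots,J$ and all observations $0$. It is possible: if the first action of $H$ is not $\{s_0\}$, then $V\in\F_t$ for all $t\ge1$. If instead $H$ always plays the set associated with its current view, then $\F_t=\K_t$ throughout, and $\F_{J+1}=\varnothing$. The view is therefore an attack, and $\len(M)=J+1>\binom g{h+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
Since $\log\binom g{h+1}=g-O(\log g)$, Lemmas~\ref{lem:upper} and~\ref{lem:lower} give the first assertion, and also the upper bound on $\lambda_{\rm tim}$. For its lower bound, let $T$ be a deterministic Turing machine that, on an input of length $\ell$, counts to $2^{B(\ell)}$ in space $O(B(\ell))$ and then accepts. The construction of Section~\ref{sec:space} gives an insecure timing machine with $\ell+c$ states. By~\eqref{eq:time}, $\log\lambda_{\rm tim}(n)\ge B(n-c)\ge2^{-c}B(n)$ for all $n\ge c$.
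\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of Cassez, van der Meyden and Zhang~\cite{CMZ}, from which we take the model and the update operators on knowledge sets. Their hardness proof encodes Reif's game BLIND-PEEK~\cite{Reif}, storing a position of the game in the knowledge of $H$. We also store data in that knowledge. They observe that their result holds for scheduled machines, in which the transitions from each state depend on the action of at most one agent. Every timing machine is scheduled, so Theorem~\ref{thm:fixed} strengthens this form of their result too. In asynchronous systems, by contrast, the two notions of nondeducibility coincide and are PSPACE-complete; see the discussion in~\cite{CMZ}.

Jan\v{c}ar, Osi\v{c}ka and Sawa~\cite{JOS} prove that it is EXPSPACE-complete whether a countdown game can be won from some initial counter value. The idea behind Lemma~\ref{lem:table}, checking a symbol of a computation through three symbols at fixed distances on a countdown, is taken from their proof. In their games, long delays are available as numbers written in binary. Here every transition takes one step, and Lemmas~\ref{lem:compile} and~\ref{lem:delay} are needed to obtain the delay with two actions and only constantly many additional states. Counters simulated on subsets of states are a familiar source of long words in automata theory; see Ryzhikov~\cite{Ryzhikov}. Under perfect information, forcing a visit to a target at one common time is PSPACE-complete, as shown by Doyen, Massart and Shirmohammadi~\cite{DMS}.

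Backward computation with downward closed families is standard for games of imperfect information, where the families are represented by their maximal elements~\cite{CDHR}. Our algorithm substitutes Hansel's code~\cite{Hansel} for that representation. Marcus and T\"orm\"a~\cite{MT} meet the numbers $\psi(k)$ in a related setting: they give automata with $15k+3$ states whose winning sets need deterministic automata with $\psi(k)$ states. Their result concerns the size of an automaton rather than the length of a witness or the cost of a decision procedure. Chatterjee and Doyen~\cite{CD} obtain EXPSPACE-completeness for three-player games with a blind first player, in which the strategies are quantified in a different pattern from ours.

\section{Conclusion}\label{sec:concl}

The cost of verifying nondeducibility on strategies is governed by the size of a largest antichain of sets of states. For binary alphabets this quantity gives, up to constant factors, the nondeterministic space complexity and the logarithm of the worst-case length of a shortest attack. For timing machines it gives the deterministic space complexity. In particular, confining the low agent to the observation of termination does not make exact verification feasible, which adds to the case made in~\cite{CMZ} for sufficient conditions such as unwinding.

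Two questions remain. For termination machines with two $L$ actions, our results and Savitch's theorem place the deterministic space complexity between $\Omega(B(n))$ and $O(B(n)^2)$. By Theorem~\ref{thm:space}(2), attaining the lower value would imply $\NSPACE(B)=\DSPACE(B)$. Also, the leading constant in Theorem~\ref{thm:length} is attained with sets of actions that grow with $n$, and we have not determined a leading constant for timing machines.

\begin{thebibliography}{99}

\bibitem{CMZ} F.~Cassez, R.~van der Meyden and C.~Zhang. The complexity of synchronous notions of information flow security. arXiv:1402.0601, 2014. Preliminary version in \emph{Proc.\ FoSSaCS}, pages 282--296, 2010.

\bibitem{CD} K.~Chatterjee and L.~Doyen. Games with a weak adversary. arXiv:1404.5453, 2014.

\bibitem{CDHR} K.~Chatterjee, L.~Doyen, T.~A. Henzinger and J.-F. Raskin. Algorithms for omega-regular games with imperfect information. arXiv:0706.2619, 2007.

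\bibitem{DMS} L.~Doyen, T.~Massart and M.~Shirmohammadi. Limit synchronization in Markov decision processes. arXiv:1310.2935, 2013.

\bibitem{GK} C.~Greene and D.~J. Kleitman. Strong versions of Sperner's theorem. \emph{J.~Combin.\ Theory Ser.~A}, 20:80--88, 1976.

\bibitem{Hansel} G.~Hansel. Sur le nombre des fonctions bool\'eennes monotones de $n$ variables. \emph{C.~R.\ Acad.\ Sci.\ Paris S\'er.\ A-B}, 262:A1088--A1090, 1966.

\bibitem{Imm} N.~Immerman. Nondeterministic space is closed under complementation. \emph{SIAM J.\ Comput.}, 17:935--938, 1988.

\bibitem{JOS} P.~Jan\v{c}ar, P.~Osi\v{c}ka and Z.~Sawa. Countdown games, and simulation on (succinct) one-counter nets. arXiv:2008.11753, 2020.

\bibitem{Kleitman} D.~Kleitman. On Dedekind's problem: the number of monotone Boolean functions. \emph{Proc.\ Amer.\ Math.\ Soc.}, 21:677--682, 1969.

\bibitem{MT} P.~Marcus and I.~T\"orm\"a. Descriptional complexity of winning sets of regular languages. arXiv:2004.13668, 2020.

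\bibitem{Reif} J.~H. Reif. The complexity of two-player games of incomplete information. \emph{J.~Comput.\ System Sci.}, 29:274--301, 1984.

\bibitem{Ryzhikov} A.~Ryzhikov. On shortest products for nonnegative matrix mortality. arXiv:2405.19622, 2024.

\bibitem{SHL} R.~E. Stearns, J.~Hartmanis and P.~M. Lewis. Hierarchies of memory limited computations. In \emph{Proc.\ 6th Symp.\ on Switching Circuit Theory and Logical Design}, pages 179--190, 1965.

\bibitem{SM73} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. In \emph{Proc.\ STOC}, pages 1--9, 1973.

\bibitem{Sutherland} D.~Sutherland. A model of information. In \emph{Proc.\ 9th National Computer Security Conference}, pages 175--183, 1986.

\bibitem{Sze} R.~Szelepcs\'enyi. The method of forced enumeration for nondeterministic automata. \emph{Acta Informatica}, 26:279--284, 1988.

\bibitem{WJ90} J.~T. Wittbold and D.~M. Johnson. Information flow in nondeterministic systems. In \emph{Proc.\ IEEE Symp.\ on Security and Privacy}, pages 144--161, 1990.

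\end{thebibliography}

\end{document}
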